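# Rate Suboptimality of Maximum Likelihood Ratio Tests over Convex Classes in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang and Zhang (2001) found by explicit calculation that the maximum likelihood ratio test over a Sobolev ellipsoid misses the minimax rate of testing. We show that this is a general law in the Gaussian white noise model. Take any compact convex class with metric entropy $\varepsilon^{-1/s+o(1)}$, $s>1/2$. Let the null be an interior point, in the sense that the class contains a shrunken reflection of itself through that point. On every such class, the rate exponent of the maximum likelihood ratio test is worse than the minimax exponent by at least a positive constant depending only on $s$. We determine the best and worst rates of the test over these classes. We also show that the loss is polynomial at all large sample sizes, on every such class, if and only if $s>(1+\sqrt2)/2$. In contrast, for any compact set of alternatives there exists a convex penalized estimator whose cross-validated generalized likelihood ratio statistic has a fixed null distribution and gives a test that is minimax optimal up to a constant factor in the sample size.

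*Key words and phrases.* Convex parameter space, Gaussian white noise, generalized likelihood, metric entropy, minimax testing, Wilks phenomenon.

## 1. Introduction

### 1.1. Background

Maximum likelihood *estimation* in nonparametric models has a general theory. If a class has metric entropy of order $\varepsilon^{-1/s}$ with $s>1/2$, then under mild conditions the maximum likelihood estimator attains the minimax rate $n^{-s/(2s+1)}$, whatever the shape of the class [Birgé and Massart (1993), Yang and Barron (1999)]. One would like an equally general account of the maximum likelihood ratio *test*.

Fan, Zhang and Zhang (2001) studied this test over the Sobolev ellipsoid of smoothness $s$. They showed that it cannot detect all alternatives at a polynomial rate faster than $n^{-(s+1/8)/(2s+1)}$, whereas the minimax rate is $n^{-2s/(4s+1)}$. This led them to generalized likelihood ratio statistics, in which a suitably tuned estimator replaces the maximizer. They proved that such statistics are rate optimal in several models and have null distributions free of nuisance parameters, a property they named the Wilks phenomenon.

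Their proposal rests on two general expectations: that maximizing over a nonparametric class gives a suboptimal test, and that some other estimator gives an optimal one. Their evidence for the first is one family of classes, where the maximizer has a closed form. This paper proves general versions of both statements in the white noise model.

### 1.2. Maximum likelihood ratios

Our main result concerns compact convex classes with entropy $\varepsilon^{-1/s+o(1)}$, $s>1/2$, and an interior null. On every one of them the maximum likelihood ratio test loses a power of $n$. No basis, coordinate symmetry or formula for the maximizer is assumed.

Entropy does not determine the minimax rate of testing. The proof must therefore compare the test with a rate that is itself unknown. We start from a least favorable prior at a slightly smaller sample size and add independent copies of it. Because $s>1/2$, the sum is large enough for an optimal test to detect. The likelihood ratio statistic, however, is governed by a subspace of comparatively low dimension. We show that the component of the sum in this subspace can be removed without leaving the class or losing much norm. The statistic does not respond to what remains.

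### 1.3. Generalized likelihood ratios and the Wilks phenomenon

Under the same conditions, maximizing over a dilation of the class improves the test by a power of $n$ whenever $s>(1+\sqrt2)/2$. If the estimator may be chosen freely, nothing is lost beyond a constant factor in the sample size. This holds for every compact set of alternatives. The estimator is fitted on one part of the data and the likelihood ratio is evaluated on the other, so the null distribution is exactly the same in every problem.

### 1.4. Related literature

Minimax rates for ellipsoids, $\ell_p$ bodies and Besov balls are given by Lepski and Spokoiny (1999), Baraud (2002) and Ingster and Suslina (2003). Jia and Polyanskiy (2025) relate testing to estimation on orthosymmetric convex sets. Abdalla, Paouris and Vershynin (2026) bound the detection radius for general sets of directions. These works concern the best possible test.

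Lehmann (2006) discusses examples in which the likelihood ratio test performs poorly. Apart from Theorem 2 of Fan, Zhang and Zhang (2001), two papers are closest to ours. Wei, Wainwright and Guntuboyina (2019) find the separation radius of the test for convex cones. It is optimal for subspaces and for the orthant, monotone and circular cones, and suboptimal for a product cone. Han, Sen and Shen (2022) give a normal approximation under general convex constraints and express the power through the shift in the mean of the statistic. We also work with this mean shift. Our contribution is to construct, in an arbitrary class, detectable alternatives for which it is negligible.

Several tools are borrowed. Lemma 5.2 adapts the $K$-convexity argument of Banach space theory [Pisier (1989)]. Lemma 5.3 uses the coupling method of Chatterjee (2019). Conditioning on a noisy Gaussian observation is familiar from stochastic localization [El Alaoui and Montanari (2022)]. Testing by data splitting appears in Cox (1975), Wasserman, Ramdas and Balakrishnan (2020) and Kim and Ramdas (2024). The convexity of Bayes acceptance regions goes back to Birnbaum (1955).

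### 1.5. Outline of the paper

Section 2 treats maximum likelihood ratio tests and Section 3 generalized ones. Section 4 discusses the scope of the results. All proofs are in Section 5.

## 2. Maximum likelihood ratio tests in the Gaussian white noise model

In an orthonormal basis the model is
$$Y_j=\theta_j+n^{-1/2}Z_j,\qquad j=1,2,\dots,$$
where the $Z_j$ are independent $N(0,1)$ variables. The sample size $n$ may be any positive number. We test $H_0:\theta=0$ against $\theta\in K$, and write $|\cdot|$ for the norm of $\ell_2$. The log-likelihood and the maximum likelihood ratio statistic are
$$\ell_n(\theta)=n\langle Y,\theta\rangle-\frac n2|\theta|^2,\qquad \lambda_n=\sup_{\theta\in K}\ell_n(\theta).$$
Let $N(K,\varepsilon)$ be the covering number of $K$ in $\ell_2$.

**Condition (A).**

- (A1) $K\subset\ell_2$ is compact and convex, and $-K\subset c_0K$ for some $c_0\ge1$.
- (A2) $\log N(K,\varepsilon)=\varepsilon^{-1/s+o(1)}$ as $\varepsilon\to0$, for some $s>1/2$.

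Condition (A1) says that the null is interior. It holds for symmetric classes, and for a norm ball recentered at any point strictly inside it. Condition (A2) holds for Sobolev, Hölder and Besov balls on a cube that are compact in $L^2$ and have smoothness above half the dimension. There $s$ is the smoothness divided by the dimension. Balls of bounded variation on an interval have $s=1$. If the entropy relation holds with $s<1/2$, then $\lambda_n=\infty$ almost surely by Sudakov's inequality.

Fix $0<\alpha<1/2$. The separation radius of a test $\phi$ is
$$\varepsilon_n(\phi)=\sup\{|\theta|:\theta\in K,\ E_\theta\phi<1-\alpha\}.$$
Let $\varepsilon_n^*$ be its infimum over tests of level $\alpha$. Let $\varepsilon_n^{\rm ML}$ be the radius of the test $I\{\lambda_n>c_n\}$, where $c_n$ is the smallest critical value of level $\alpha$. A radius need not be an exact power of $n$, so we use both exponents
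$$r_-(\varepsilon)=\liminf_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log n},\qquad r_+(\varepsilon)=\limsup_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log n}.$$

### 2.1. Suboptimality

Put
$$\gamma(s)=\frac{2s-1}{12(2s+1)^2(4s+1)},\qquad \delta(s)=\frac{2s-1}{4s}\,\gamma(s)>0.$$

**Theorem 1.** *Under Condition (A),*
$$r_-(\varepsilon^{\rm ML})\le r_-(\varepsilon^*)-\delta(s),\qquad r_+(\varepsilon^{\rm ML})\le r_+(\varepsilon^*)-\delta(s).$$
*More precisely, for each $0<\gamma<\gamma(s)$ there are $\theta_n\in K$ such that*
$$|\theta_n|\ge n^{-\gamma/2-o(1)}\,\varepsilon^*_{n^{1-2\gamma}}\qquad\text{and}\qquad \limsup_{n\to\infty} P_{\theta_n}(\lambda_n>c_n)\le\alpha. \tag{2.1}$$

Thus $\varepsilon_n^{\rm ML}/\varepsilon_n^*\ge n^{\delta(s)-o(1)}$ along a sequence of sample sizes. This holds at all sample sizes when $\varepsilon_n^*=n^{-r+o(1)}$ for some $r$.

### 2.2. The best and worst rates

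**Theorem 2.** *Under Condition (A),*
$$n^{-\frac{2s(3s+1)}{(2s+1)(6s+1)}-o(1)}\le\varepsilon_n^{\rm ML}\le n^{-\frac{s}{2s+1}+o(1)}. \tag{2.2}$$
*Both bounds are sharp for every $s>1/2$. The lower and upper bounds are attained, respectively, by*
$$K_\infty=\{\theta:|\theta_j|\le j^{-s-1/2}\text{ for all }j\}\quad\text{and}\quad K_1=\Big\{\theta:\sum_j j^{s-1/2}|\theta_j|\le1\Big\}.$$

**Remark 2.1.** Adding a penalty does not help unless it reduces the size of the statistic by a power of $n$. Let $p_n\ge0$ be convex and lower semicontinuous, with $p_n(0)=0$. Theorem 1 and the lower bound in (2.2) remain true for $\sup_K(\ell_n-p_n)$, provided its null mean is at least $n^{1/(2s+1)-o(1)}$. We give the proofs in this generality.

**Remark 2.2.** Let $E$ be a finite-dimensional subspace, such as the linear functions. Testing $\theta\in E$ against $\theta\in K+E$ reduces to our problem after projection onto $E^\perp$. The projected class satisfies Condition (A) with the same $s$. Hence Theorem 1 and (2.2) also apply to these goodness-of-fit problems.

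## 3. Generalized likelihood ratio tests

### 3.1. Dilating the class

A smoothing parameter is available for every convex class. For $a\ge1$, put
$$\lambda_n(a)=\sup_{\theta\in aK}\ell_n(\theta).$$
The following bounds are also used in the proof of Theorem 1. For orthosymmetric classes, the lower bound corresponds to an inequality of Jia and Polyanskiy (2025).

**Theorem 3.** *Under Condition (A), the level $\alpha$ test $\phi_n$ that rejects for large values of $\lambda_n(n^{1/(4s)})$ satisfies*
$$n^{-\frac{2s}{4s+1}-o(1)}\le\varepsilon_n^*\le\varepsilon_n(\phi_n)\le n^{-\frac{4s-1}{8s}+o(1)}. \tag{3.1}$$

**Table 1.** *Rate exponents in (2.2) and (3.1)*

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Minimax, at most | 0.4000 | 0.4444 | 0.4615 | 0.4706 |
| Dilated test, at least | 0.3750 | 0.4375 | 0.4583 | 0.4688 |
| Maximum likelihood, best class | 0.3810 | 0.4308 | 0.4511 | 0.4622 |
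| Maximum likelihood, worst class | 0.3333 | 0.4000 | 0.4286 | 0.4444 |

The two middle rows cross at $s=(1+\sqrt2)/2$. The next result shows that this is a true threshold.

**Theorem 4.** *For each $s>1/2$,*
$$\min_K\ \liminf_{n\to\infty}\frac{\log(\varepsilon_n^{\rm ML}/\varepsilon_n^*)}{\log n}=\frac{(4s^2-4s-1)_+}{8s(2s+1)(6s+1)},$$
*where the minimum is over the classes that satisfy Condition (A) with this $s$.*

For $s\le(1+\sqrt2)/2$, the test can therefore be nearly optimal along a sparse sequence of sample sizes. By Theorem 1, it cannot be so at all sample sizes.

### 3.2. Optimality with an exact null distribution

Split the observation into two independent white noise observations whose sample sizes add up to the total. Compute an estimator $\hat\theta$ from the first. With $\ell^{(2)}$ the log-likelihood of the second, define
$$\lambda^{\rm CV}=\sup_{c\ge0}\ell^{(2)}(c\hat\theta).$$
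Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 5.** *There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Let $\mathcal A\subset\ell_2$ be nonempty and compact. Suppose that at sample size $n$ some level $\alpha$ test has power at least $1-\alpha$ on $\mathcal A$. Then at sample size $C_\alpha n$ there are a split and a finite-dimensional penalized maximum likelihood estimator $\hat\theta$, with convex penalty, such that:*

1. *under $H_0$, $2\lambda^{\rm CV}$ has exactly the mixture distribution $\frac12\chi_0^2+\frac12\chi_1^2$;*
2. *the level $\alpha$ test $I\{2\lambda^{\rm CV}>z_\alpha^2\}$ has power at least $1-\alpha$ on $\mathcal A$.*

Taking $\mathcal A=\{\theta\in K:|\theta|\ge2\varepsilon_n^*\}$ shows that this test attains both minimax exponents on every class in Theorem 1.

## 4. Discussion

### 4.1. Scope

We make no claim about nulls on the boundary, where the examples of Wei, Wainwright and Guntuboyina (2019) show that the likelihood ratio test can be optimal. We also do not treat $s=1/2$, or entropy that oscillates between two powers. The constant $\delta(s)$ is small and has not been optimized. Theorem 5 is an existence result, since its penalty is built from a least favorable prior. Finally, asymptotic equivalence does not transfer the behavior of a particular statistic, so density models need a separate argument.

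### 4.2. Conclusions

The failure found by Fan, Zhang and Zhang (2001) does not depend on the shape of the Sobolev ellipsoid. For an interior null in a convex class, it follows from the same entropy condition that makes maximum likelihood a good estimator. Within the white noise model, their remedy of changing the estimator always suffices.

## 5. Proofs

Put
$$b=\frac2{2s+1}\in(0,1),\qquad t=\sqrt n,\qquad M=t^b=n^{1/(2s+1)}.$$
We write $x_n\preceq y_n$ if $x_n\le n^{o(1)}y_n$, and $x_n\approx y_n$ if this holds in both directions. Constants $c,C>0$ do not depend on $n$. The letter $\eta$ denotes a small positive constant. A statement proved for every such $\eta$ holds with $\eta=o(1)$ by a diagonal argument.

Besides classical Gaussian inequalities, we use the following facts in $\mathbb R^D$.

- **(G1)** If $\Sigma_1\le\Sigma_2$ and $\nu$ is a seminorm, then $E\nu(\Sigma_1^{1/2}Z)\le E\nu(\Sigma_2^{1/2}Z)$. This follows from Jensen's inequality.
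- **(G2)** The quadratic Wasserstein distance satisfies $W_2^2(\mu,N(0,I))\le2\,{\rm KL}(\mu\,\|\,N(0,I))$ [Talagrand (1996)]. In particular, the squared norm of the mean of $\mu$ obeys the same bound.
- **(G3)** For $P_x=N(x,I)$ and any set $\mathcal A$,
$$\inf_\phi\Big\{E_0\phi+\sup_{x\in\mathcal A}E_x(1-\phi)\Big\}=1-\inf_\pi{\rm TV}\Big(P_0,\int P_x\,d\pi\Big),$$
where $\pi$ ranges over the finitely supported priors on $\mathcal A$ [Le Cam's theorem; see Kraft (1955)].

For $u>0$, define
$$F_u(y)=\sup_{v\in uK}\{\langle y,v\rangle-|v|^2/2\},\qquad m(u)=EF_u(Z).$$
Then $\lambda_n(a)=F_{at}(Z+t\theta)$.

**Lemma 5.1.** *$m(u)=u^{b+o(1)}$ as $u\to\infty$.*

*Proof.* Let $X_r=\sup\{\langle Z,v\rangle:v\in K,\ |v|\le r\}$. We claim that $EX_r=r^{1-1/(2s)+o(1)}$ as $r\to0$. The upper bound is Dudley's inequality.

For the lower bound, take a maximal $r^{1+\eta}$-separated subset of $K$. By (A2) and the pigeonhole principle, some ball of radius $r$ contains at least $\exp(r^{-1/s})$ of its points when $r$ is small. Their differences from a fixed one, divided by $1+c_0$, lie in $K$ and have norm at most $r$. Sudakov's inequality gives $EX_r\ge cr^{1+\eta-1/(2s)}$, which proves the claim.

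Since $0\in K$, we have $\langle Z,v\rangle\le X_r\max(1,|v|/r)$ on $K$. Hence
$$uX_r-u^2r^2/2\le F_u(Z)\le\max\{uX_r,\ X_r^2/(2r^2)\}.$$
Also $\operatorname{var}X_r\le r^2$. Take $r=u^{-sb}$ in the upper bound and $r=u^{-sb-\eta}$ in the lower bound. ∎

**Reduction to finite dimensions.** Let $\Pi$ project onto the first $D$ coordinates. By compactness and Dudley's inequality, we can choose $D=D_n$ so that
$$\sup_{\theta\in K}|\theta-\Pi\theta|+E\sup_{\theta\in K}|\langle Z,\theta-\Pi\theta\rangle|\le n^{-5}.$$
Replacing $K$ by $\Pi K$ preserves (A1) and moves each $t\theta$ by $o(1)$. It changes $F_u(Z+t\theta)$ by $o(1)$ in $L^1$, uniformly in $u\le n$ and $\theta\in K$. The same holds with a penalty, which we replace by its minimum over each fiber of $\Pi$ in $K$. These errors do not affect the arguments below. Except in the explicit examples, we therefore work in $\mathbb R^D$. No bound depends on $D$.

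**Properties of the statistic.** The statistic of Remark 2.1 is $F(Z+t\theta)$, where
$$F(y)=\max_{v\in tK}\{\langle y,v\rangle-|v|^2/2-p_n(v/t)\},\qquad EF(Z)\approx M.$$
For $p_n=0$ it is $\lambda_n$. The maximizer $v(y)$ is a proximal map. Thus $\nabla F=v$, the map $v$ is 1-Lipschitz, and its Jacobian $J$ is symmetric with $0\le J\le I$ almost everywhere. Moreover,
$$0\le F(y+x)-F(y)-\langle v(y),x\rangle\le|x|^2/2,\qquad |v(y)|^2/2\le F(y)\le\langle y,v(y)\rangle. \tag{5.1}$$
Write $\bar v=Ev(Z)$. For any orthogonal projection $P$, the Poincaré inequality and Stein's identity give
$$E|P(v(Z)-\bar v)|^2\le E\operatorname{tr}(PJ)=E\langle v(Z),PZ\rangle\le\operatorname{rank}P, \tag{5.2}$$
$$\operatorname{var}F(Z+x)\le E|v(Z+x)|^2\le4EF(Z)+2|x|^2. \tag{5.3}$$
These facts also hold for $F_u$ and its maximizer $v_u$, the projection onto $uK$.

Let $L=K\cap(-K)$, so that $L\subset K\subset c_0L$, and put $h(x)=\max_{w\in L}\langle x,w\rangle$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $L$ and the Euclidean ball of radius $1/n$. If $\|x\|\le t$, then $x$ is within Euclidean distance $n^{-1/2}$ of $tL$. The characterization of a projection gives
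$$\|v_u(y)\|\le c_0u,\qquad u\,h(y-v_u(y))\le\langle y-v_u(y),v_u(y)\rangle\le F_u(y). \tag{5.4}$$

The next lemma divides an arbitrary class into low and high frequencies.

**Lemma 5.2.** *Let $u=n^\kappa$ with $0<\kappa\le1$ fixed. There is an orthogonal projection $P_u$ such that*
$$\operatorname{rank}P_u\approx u^b,\qquad E\|P_uZ\|\preceq u,\qquad Eh(P_u^\perp Z)\preceq u^{b-1}.$$

*Proof.* Write $v=v_u(Z)$ and $A=E(vZ^\top)=EJ$. Then $0\le A\le I$, and $AZ$ is the term of degree one in the Hermite expansion of $v$. By (5.1), $\langle Z,v\rangle=F_u(Z)+|v|^2/2\le2F_u(Z)$. Hence $\operatorname{tr}A\le2m(u)$.

Fix an integer $q\ge3/\eta$. Choose $w_0,\dots,w_q$ with $\sum_iw_i\,i^j=I\{j=1\}$ for $0\le j\le q$. Let $T_r$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite terms of degree $j$ by $r^j$. Put
$$U=\tau^{-1}\sum_{i=0}^qw_iT_{i\tau},\qquad \tau=n^{-\eta}/q.$$
The multiplier of $U$ in degree $j$ is $I\{j=1\}$ for $j\le q$, and is uniformly $O(n^{-\eta q})$ for $j>q$. Since $E|v|^2\le2m(u)=O(n)$, we obtain
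$$Uv=AZ+R,\qquad U(Z-v)=(I-A)Z-R,\qquad E|R|=O(n^{-2}).$$
Each $T_r$ is a Markov operator that preserves the Gaussian law. So $E\nu(Ug)\le Cn^\eta E\nu(g)$ for every seminorm $\nu$. Now use (5.4), $\|R\|\le n|R|$ and $h(R)\le C|R|$. As $\eta$ is arbitrary,
$$E\|AZ\|\preceq u,\qquad Eh((I-A)Z)\preceq u^{b-1}.$$

Let $P=P_u$ project onto the eigenspaces of $A$ with eigenvalue at least $1/2$. Then $P\le4A^2$ and $P^\perp\le4(I-A)^2$, so (G1) gives the last two assertions. Also $\operatorname{rank}P\le2\operatorname{tr}A\le4m(u)$.

For the lower bound on the rank, let $u'=un^{-\eta}$. By (5.1) and (5.2),
$$m(u')\le E\langle Z,v_{u'}(Z)\rangle\le\operatorname{rank}P+c_0u'Eh(P^\perp Z).$$
The last term is $\preceq n^{-\eta}u^b$, whereas $m(u')\approx n^{-b\eta}u^b$. Since $b<1$, the rank is at least $m(u')/2$ for large $n$. ∎

**Lemma 5.3.** *For each $\eta>0$, $P\{F(Z)\in\mathcal I\}\to0$ uniformly over intervals $\mathcal I$ of length at most $n^{-\eta}\sqrt M$.*

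*Proof.* We may assume that $\eta$ is small. Let $Q=P_u$ with $u=tn^{\eta/3}$, let $d=\operatorname{rank}Q$, and put $\mu=EF(Z)$. By (5.1),
$$\langle v(Z),QZ\rangle\ge F(Z)-c_0t\,h(Q^\perp Z).$$
Here $tEh(Q^\perp Z)\preceq Mn^{-(1-b)\eta/3}=o(\mu)$ and $\operatorname{var}F(Z)\le4\mu$. Hence, with probability tending to one, the convex function $x\mapsto F(Z+xQZ)$ has slope at least $\mu/2$ on $[0,\infty)$.

Put $x_0=n^{-\eta/3}M^{-1/2}$. For $0\le x\le x_0$, the laws of $Z+xQZ$ and $Z$ differ in total variation by at most $Cx_0\sqrt d=o(1)$. Averaging over $x$ gives
$$P\{F(Z)\in\mathcal I\}\le o(1)+\frac1{x_0}\int_0^{x_0}P\{F(Z+xQZ)\in\mathcal I\}\,dx\le o(1)+\frac{2|\mathcal I|}{\mu x_0}=o(1).\qquad∎$$

Define
$$S(x)=E\{F(Z+x)-F(Z)-\langle v(Z),x\rangle\}.$$
This function is convex, and $0\le S(x)\le|x|^2/2$.

**Lemma 5.4.** *Fix $\eta>0$ and put $\Delta=n^{-\eta}\sqrt M$. Suppose that a symmetric random vector $X$ and a number $\rho\in[n^\eta,\Delta]$ satisfy*
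$$E\|X\|\preceq t,\qquad ES(X)\le\Delta,\qquad E|X|\ge\rho.$$
*Then there is $\theta_n\in K$ with $\rho\preceq t|\theta_n|$ at which the level $\alpha$ test based on $F$ has power at most $\alpha+o(1)$.*

*Proof.* After shrinking $X$ and $\rho$ by a factor $n^{-o(1)}$, we may assume that $E\|X\|\le t$. The function
$$\Psi(x)=1+\|x\|/t+\{S(x)+S(-x)\}/(2\Delta)$$
satisfies $E\Psi(X)\le3$. So some $x$ has $|x|\ge\rho\Psi(x)/3$. Put $x'=\rho x/(3|x|)$. The scaling factor is at most $1/\Psi(x)\le1$, so $\|x'\|\le t$ and $S(\pm x')\le2\Delta$.

Write $x'=x_1+x_2$ with $x_1\in tL$ and $|x_2|\le1$. By convexity, $S(\pm x_1/2)\le\Delta+1/4$. Let $t\theta_n=\pm x_1/2$, with the sign chosen so that $\langle\bar v,\theta_n\rangle\le0$. Then $t|\theta_n|=\rho/6+O(1)$. By (5.1) and the rank one case of (5.2),
$$E\{F(Z+t\theta_n)-F(Z)\}_+\le S(t\theta_n)+t|\theta_n|\le3\Delta$$
for large $n$. By Markov's inequality, the power is at most $P\{F(Z)>c_n-n^{\eta/2}\Delta\}+o(1)$. By Lemma 5.3, this is at most $\alpha+o(1)$. ∎

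**Proof of Theorem 3.** Let $u=at$, $x\in tK$ and $c=1-1/a$. For $v\in uK$ we have $x+cv\in uK$, and
$$\langle Z+x,x+cv\rangle-|x+cv|^2/2=\langle Z,x\rangle+|x|^2/2+c\{\langle Z,v\rangle-c|v|^2/2\}.$$
Therefore
$$F_u(Z+x)\ge(1-1/a)F_u(Z)+\langle Z,x\rangle+|x|^2/2.$$
By (5.3), the critical value is at most $m(u)+C\sqrt{m(u)}$. Chebyshev's inequality shows that the power tends to one uniformly over
$$|x|^2\ge n^\eta\{m(u)/a+\sqrt{m(u)}\}. \tag{5.5}$$
For $a=n^{1/(4s)}$ we have $m(u)\approx a^2$. This gives the upper bound in (3.1).

For the lower bound, let $u=n^{2/(4-b)}$ and $d=\operatorname{rank}P_u$, so that $t/u\approx d^{-1/4}$. Put $X=\sigma P_uZ'$, where $\sigma=n^{-\eta}t/u$ and $Z'$ is an independent copy of $Z$. Since $\sigma^2\sqrt d\to0$, the laws of $Z+X$ and $Z$ differ by $o(1)$ in total variation. With probability tending to one,
$$\|X\|\le t,\qquad |X|^2\ge\sigma^2d/2\approx n^{1/(4s+1)-2\eta}.$$
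Each such $X$ is within $o(1)$ of $tK$. Thus every level $\alpha$ test has power at most $\alpha+o(1)$ at some $\theta\in K$ with $n|\theta|^2\ge n^{1/(4s+1)-3\eta}$. ∎

Theorem 1 needs a least favorable prior that behaves well under convolution. For random vectors, $W_2$ denotes the distance between their laws.

**Lemma 5.5.** *Suppose that no level $\alpha$ test of $N(0,I)$ has power at least $1-\alpha$ against all $N(x,I)$, $x\in\mathcal A$. Then there is a finitely supported random vector $\xi\in\mathcal A$, independent of $Z$, such that*
$$W_2(Z+\xi,Z)\le\omega:=2\sqrt{2\log(2/\alpha)}.$$

*Proof.* The left side of (G3) is at least $\alpha$. By maximal coupling, there are a finitely supported $\xi_0\in\mathcal A$ with law $\pi$, independent of $Z$, and a standard Gaussian vector $G$ such that $\{Z+\xi_0=G\}$ has probability at least $\alpha/2$.

Condition on this event, and let $\xi$ have the conditional law of $\xi_0$. The conditional law of $G$ has divergence at most $\log(2/\alpha)$ from $N(0,I)$. The conditional law of $(\xi_0,Z)$ obeys the same bound relative to $\pi\otimes N(0,I)$. By the chain rule, the conditional law of $Z$ given $\xi_0$ then has average divergence at most $\log(2/\alpha)$ from $N(0,I)$.

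By (G2), the common conditional law of $Z+\xi_0$ and $G$ is within $\omega/2$ of $N(0,I)$. Applying (G2) for each value of $\xi_0$, it is also within $\omega/2$ of the law of $\xi$ plus an independent standard Gaussian vector. ∎

**Proof of Theorem 1.** Put $\zeta=1/\{6(2s+1)(4s+1)\}$. Then
$$\frac1{4s+1}=\frac b4+3\zeta,\qquad \gamma<\gamma(s)=\frac{(1-b)\zeta}2<\frac b8. \tag{5.6}$$
Set
$$n_0=n^{1-2\gamma},\quad k=\lfloor n^\gamma\rfloor,\quad a=n^\zeta,\quad \sigma=\frac1{a\sqrt k},\quad P=P_{at},\quad d=\operatorname{rank}P\approx Ma^b.$$
Let $\rho_0=\sqrt{n_0}\,\varepsilon^*_{n_0}/3$. By Theorem 3,
$$n_0^{1/(4s+1)}\preceq\rho_0^2\preceq n_0^{1/(4s)}. \tag{5.7}$$
By the definition of $\varepsilon_{n_0}^*$ and Lemma 5.5, there is a random $\xi\in\sqrt{n_0}K$ with $|\xi|\ge\rho_0$ and $W_2(Z+\xi,Z)\le\omega$. Projecting this coupling gives $(d+E|P\xi|^2)^{1/2}\le\sqrt d+\omega$. Hence
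$$E|P\xi|^2\le C\sqrt d. \tag{5.8}$$

*Step 1. Two draws with nearly equal low frequencies.* Let $V=P\xi+\sigma PZ'$, where $Z'$ is a further independent standard Gaussian vector. Put $g=E(\xi\mid V)$. Given $V$, draw $\xi'$ independently from the conditional law of $\xi$. Then $(\xi',V)$ and $(\xi,V)$ have the same law, and $\xi-\xi'$ is symmetric.

We show that $g$ is small. Comparing the conditional law of $V$ given $\xi$ with $N(0,\sigma^2P)$ bounds the mutual information:
$$I(\xi;V)\le E|P\xi|^2/(2\sigma^2).$$
Given $Z+\xi$, draw $G\sim N(0,I)$ from an optimal coupling, using fresh randomness. Then $V$ and $G$ are conditionally independent given $\xi$. By (G2) and the data processing inequality,
$$E|E(G\mid V)|^2\le2I(G;V)\le2I(\xi;V).$$
Now $g=E(Z+\xi\mid V)$ and $E|Z+\xi-G|^2\le\omega^2$. With (5.8), this yields $E|g|\le Cd^{1/4}/\sigma$.

The exponent of $n$ in $\sqrt d/\sigma^2$ is $b/4+\zeta b/2+2\zeta+\gamma$. By (5.6) and (5.7), the exponent in $\rho_0^2$ is at least $b/4+3\zeta-\gamma$. The second exceeds the first by more than $\zeta b/2$. So $E|g|$ and $E|P\xi|$ are both $o(\rho_0)$. Jensen's inequality, conditionally on $(\xi,V)$, gives
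$$E|P^\perp(\xi-\xi')|\ge E|P^\perp(\xi-g)|\ge\rho_0/2 \tag{5.9}$$
for large $n$.

*Step 2. Adding independent copies.* Take independent copies $(\xi_i,\xi_i',V_i)$, $1\le i\le k$, and define the symmetric vector
$$X=\frac12P^\perp\sum_{i=1}^k(\xi_i-\xi_i').$$
The Khintchine inequality in Hilbert space, the Cauchy–Schwarz inequality and (5.9) give
$$E|X|\ge cE\Big(\sum_i|P^\perp(\xi_i-\xi_i')|^2\Big)^{1/2}\ge\frac c2\sqrt k\,\rho_0. \tag{5.10}$$

*Step 3. Staying in the class.* We have $\|\sum_i(\xi_i-\xi_i')\|\le2c_0k\sqrt{n_0}\le2c_0t$. Also
$$P\sum_i(\xi_i-\xi_i')=\sum_i(V_i-P\xi_i')-\sum_i(V_i-P\xi_i).$$
Each sum on the right has the law of $\sigma\sqrt k\,PZ=PZ/a$. Lemma 5.2 gives $E\|PZ\|\preceq at$. Therefore
$$E\|X\|\preceq t. \tag{5.11}$$

*Step 4. The effect on the statistic.* Adding the same independent vector to two random vectors does not increase $W_2$. The triangle inequality thus gives $W_2(Z\pm\sum_i\xi_i,Z)\le k\omega$.

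Let $H=\pm P^\perp\sum_i\xi_i$. Project the coupling by $P^\perp$, and keep $PZ$ independent of it. This produces a random vector $T$ in the range of $P^\perp$ such that $Z+T$ has the law of $Z+H$ and $E|T|^2\le k^2\omega^2$. In particular $ET=EH$. By (5.1),
$$ES(H)=E\{F(Z+T)-F(Z)-\langle\bar v,T\rangle\}\le E\langle P^\perp(v(Z)-\bar v),T\rangle+k^2\omega^2/2.$$
By (5.2) and Lemma 5.2,
$$E|P^\perp(v(Z)-\bar v)|^2\le E\langle v(Z),P^\perp Z\rangle\le c_0tEh(P^\perp Z)\preceq Ma^{b-1}.$$
The vector $X$ is the midpoint of two vectors distributed as the two choices of $H$. Convexity of $S$ and the Cauchy–Schwarz inequality give
$$ES(X)\preceq k\,a^{-(1-b)/2}\sqrt M+k^2. \tag{5.12}$$
By (5.6), this is smaller than $\sqrt M$ by a power of $n$.

*Step 5. Conclusion.* By (5.7), $k\rho_0^2\preceq n^{\gamma+(1-2\gamma)/(4s)}$. This is smaller than $M$ by a power of $n$, because $\gamma<b/4$. In view of (5.10)–(5.12), Lemma 5.4 applies with $\rho$ a constant multiple of $\sqrt k\,\rho_0$. Since $\sqrt{kn_0/n}\approx n^{-\gamma/2}$, we obtain (2.1).

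For either sign, (2.1) implies
$$r_\pm(\varepsilon^{\rm ML})\le\gamma/2+(1-2\gamma)r_\pm(\varepsilon^*)=r_\pm(\varepsilon^*)-2\gamma\{r_\pm(\varepsilon^*)-1/4\}.$$
Theorem 3 gives $r_\pm(\varepsilon^*)-1/4\ge(2s-1)/(8s)$. Let $\gamma\uparrow\gamma(s)$. ∎

**Proof of Theorem 2.** The upper bound is (5.5) with $a=1$. Put
$$\rho_1^2=M^{(4-b)/(6-2b)}=M^{(4s+1)/(6s+1)}.$$
The lower bound in (2.2) states that $\rho_1\preceq t\varepsilon_n^{\rm ML}$.

Let $a=M^{1/(6-2b)}n^\eta$, $u=at$ and $u'=un^{-\eta}$. Let $Q$ project onto the intersection of the range of $P_u$ with the kernel of $P_{u'}$. Its rank lies between $\operatorname{rank}P_u-\operatorname{rank}P_{u'}$ and $\operatorname{rank}P_u$. By Lemma 5.2 and (G1),
$$\operatorname{rank}Q\approx u^b,\qquad E\|QZ\|\preceq u,\qquad Eh(QZ)\preceq(u')^{b-1}.$$
Take $X=QZ'/a$. Then $E\|X\|\preceq t$ and $(E|X|)^2\approx Ma^{b-2}=\rho_1^2n^{-(2-b)\eta}$. The vector $Z+X$ has the law of $Z+xQZ$, where $x=\sqrt{1+a^{-2}}-1\le a^{-2}$. Hence
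$$ES(X)=EF(Z+xQZ)-EF(Z)\le c_0ta^{-2}Eh(QZ)\preceq Ma^{b-3}n^{(1-b)\eta}=n^{-2\eta}\sqrt M.$$
Lemma 5.4 gives the lower bound.

Both $K_\infty$ and $K_1$ satisfy (A2), by the known entropy numbers of diagonal operators [Carl (1981)].

*The class $K_\infty$.* Here $F_t(y)=\sum_j\psi_j(y_j)$, where $\psi_j$ is even, $\psi_j''(y)=I\{|y|\le a_j\}$ and $a_j=tj^{-s-1/2}$. For $|x|\le a_j$ we have $P(|Z_j+x|\le a_j)\ge c\min(1,a_j)$. Integrating twice,
$$E\psi_j(Z_j+x)-E\psi_j(Z_j)\ge c\min(1,a_j)x^2.$$
Let $j_0=\lceil M^{1+1/(6s+1)}\rceil$. Then $c\sqrt M/\rho_1^2\le a_{j_0}\le1$ and $\sum_{j>j_0}a_j^2\le C\rho_1^2$. For $x\in tK_\infty$ it follows that
$$EF_t(Z+x)-EF_t(Z)\ge c\sqrt M\,(|x|^2/\rho_1^2-C). \tag{5.13}$$
By (5.3), the power tends to one uniformly over $|x|^2=n^\eta\rho_1^2$. The acceptance region is convex and symmetric, so Anderson's inequality makes the power nondecreasing along rays. Thus $t\varepsilon_n^{\rm ML}\preceq\rho_1$.

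*The class $K_1$.* Put $w_j=j^{s-1/2}$. The maximizer at $Z$ has coordinates $\operatorname{sign}(Z_j)(|Z_j|-\mu w_j)_+$, where $\mu$ solves
$$\sum_jw_j(|Z_j|-\mu w_j)_+=t.$$
Let $j_1=\lceil Mn^\eta\rceil$ and $j_2=\lceil j_1n^\eta\rceil$. With probability tending to one, $\sum_{j\le j_1}w_j(|Z_j|-1)_+\ge cj_1^{s+1/2}>t$, and so $\mu\ge1/w_{j_1}$.

Put $R=\lfloor t/w_{2j_2}\rfloor\le j_2$. Let $x$ have coordinates $1$ for $j_2<j\le j_2+R$, and $0$ elsewhere. Then $x\in tK_1$ and $|x|^2=R\ge cMn^{-(2s-1)\eta}$. On the support of $x$, with probability tending to one, all the thresholds satisfy $\mu w_j\ge n^{(s-1/2)\eta}>|Z_j|+1$. In that event the maximizers at $Z$ and $Z+x$ coincide and vanish on this support. Hence $F_t(Z+x)=F_t(Z)$, and the power at $x/t$ is at most $\alpha+o(1)$. ∎

**Proof of Theorem 4.** The lower bound follows from (2.2), (3.1), the inequality $\varepsilon_n^{\rm ML}\ge\varepsilon_n^*$ and the identity
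$$\frac{4s-1}{8s}-\frac{2s(3s+1)}{(2s+1)(6s+1)}=\frac{4s^2-4s-1}{8s(2s+1)(6s+1)}.$$

For equality, let $d_1=2$ and $d_{l+1}=2^{d_l}$. Let $B_l$ be the $\ell_1$ ball of radius $d_l^{1/2-s}$ in $\mathbb R^{d_l}$. Put $B=\prod_lB_l$ and $K=K_\infty\times B$. This class is compact, convex and symmetric.

We check (A2). The blocks of radius below $\varepsilon^2$ have total diameter $O(\varepsilon^2)$. There are at most $\log(1/\varepsilon)$ other blocks for small $\varepsilon$, and they have $\log d_l=O(\log(1/\varepsilon))$. Put $\varepsilon'=\varepsilon/\log(1/\varepsilon)$. Maurey's bound and the volume bound give
$$\log N(B_l,\varepsilon')\le C\min\{d_l^{1-2s}(\varepsilon')^{-2},\,d_l\}\log(1/\varepsilon)\le C(\varepsilon')^{-1/s}\log(1/\varepsilon).$$
This proves the upper entropy bound. The factor $K_\infty$ supplies the lower bound.

Now take $n=d_l^{2s}$, so that $tB_l$ has radius $\sqrt{d_l}=n^{1/(4s)}$. This ball contains every vector with $\lfloor\sqrt{d_l}\rfloor$ nonzero coordinates, each equal to $\pm c$, where $c\le1$. By the usual second moment calculation [Baraud (2002)], the uniform mixture over these vectors has $\chi^2$ divergence at most $\exp(\cosh c^2-1)-1$ from the null. Taking $c$ small gives
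$$n(\varepsilon_n^*)^2\ge c'n^{1/(4s)}.$$

The statistic is a sum $F^\infty+F^B$ over the two factors of $K$. By symmetry and convexity, each term has a nonnegative mean shift. Moreover,
$$EF^B(Z)\le\sum_{i<l}d_i/2+t\sum_{i\ge l}d_i^{1/2-s}\sqrt{2\log(2d_i)}\preceq n^{1/(4s)},$$
while $EF^B(Z+x)\ge|x|^2/2$ for $x\in tB$. Also $n^{1/(4s)}\ge\sqrt M$. Together with (5.13), these facts show that the total mean shift exceeds $n^{\eta/2}\sqrt M$ for all $x\in tK$ with
$$|x|^2=n^\eta\max\{\rho_1^2,n^{1/(4s)}\}.$$
By (5.3) and Anderson's inequality, $n(\varepsilon_n^{\rm ML})^2\preceq\max\{\rho_1^2,n^{1/(4s)}\}$ along this sequence. Dividing by the lower bound on $n(\varepsilon_n^*)^2$ gives the stated exponent. ∎

**Proof of Theorem 5.** Put $\beta=\alpha/12$. A majority vote over independent repetitions reduces both error probabilities to at most $\beta/3$. It uses a sample size $n_1$ with $n_1/n$ depending only on $\alpha$. By compactness, there is a finite coordinate projection $\Pi$ such that, at sample size $n_1$, the laws under $\theta$ and $\Pi\theta$ differ by at most $\beta/3$ in total variation for all $\theta\in\mathcal A$. So the minimax sum of errors for testing $N(0,I)$ against $N(x,I)$, $x\in\mathcal A'=\sqrt{n_1}\,\Pi\mathcal A$, is at most $\beta$.

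Since $\mathcal A'$ is compact, a minimax test exists and is Bayes for a least favorable prior $\pi$. The mixture likelihood ratio
$$\Lambda(y)=\int\exp(\langle y,x\rangle-|x|^2/2)\,d\pi(x)$$
is convex and analytic, and is not identically one. Up to a null set, the acceptance region is therefore the convex set $\mathcal C=\{\Lambda\le1\}$. It satisfies
$$P(Z\notin\mathcal C)\le\beta,\qquad P(Z+x\in\mathcal C)\le\beta\quad(x\in\mathcal A').$$

Define
$$f(y)=-\log P(y+Z'/\sqrt2\in\mathcal C).$$
This function is convex by Prékopa's theorem. Let $\mu_y$ and $\Sigma_y$ be the mean and covariance of $Z'$ given the event in the display. Differentiation and (G2) give
$$\nabla f(y)=-\sqrt2\,\mu_y,\qquad \nabla^2f(y)=2(I-\Sigma_y)\le2I,\qquad |\nabla f(y)|\le2\sqrt{f(y)}.$$
Thus $\nabla f/2$ is a nonexpansive gradient of a convex function. By Moreau (1965), it is the proximal map of a convex penalty. In other words, it is a penalized maximum likelihood estimator.

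Use sample size $2n_1$ for the first part of the data. After projection and rescaling, this part is $X=x+Z/\sqrt2$. Put $\hat\theta=\nabla f(X)/(2\sqrt{n_1})$. As $f$ is analytic and nonconstant, $\hat\theta\ne0$ almost surely. Let $e=\hat\theta/|\hat\theta|$.

For $x\in\mathcal A'$ we have $E\exp\{-f(X)\}\le\beta$ and $E[1-\exp\{-f(Z/\sqrt2)\}]\le\beta$. By Markov's inequality, with probability at least $1-6\beta$,
$$f(X)\ge\log4,\qquad f(Z/\sqrt2)\le\log2.$$
On this event, convexity gives
$$\langle\nabla f(X),x\rangle\ge f(X)-f(Z/\sqrt2)\ge f(X)/2.$$
Hence $\langle e,x\rangle\ge\sqrt{f(X)}/4\ge1/4$.

Use sample size $\kappa^2n_1$ for the second part, where $\kappa=4(z_\alpha+z_{\alpha/2})$. Then $2\lambda^{\rm CV}=T_+^2$, where $T$ is $N(\kappa\langle e,x\rangle,1)$ given the first part. Under $H_0$, $T$ is standard normal, which proves assertion 1. For $x\in\mathcal A'$,
$$P(T>z_\alpha)\ge1-6\beta-\alpha/2=1-\alpha.$$
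The total sample size is $(2+\kappa^2)n_1=C_\alpha n$. ∎
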